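# Robust Assortment Optimization with Nested Past Assortments: Revenue Distributions, Approximation, and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of maximizing worst-case expected revenue over all ranking-based choice models that reproduce the sales of a nested sequence of past assortments. Sturt (2025) gave a mixed-integer formulation of this problem, and we determine its complexity. We show that every assortment has one consistent choice model that is worst in the sense of first-order stochastic dominance. We also show that a greedy algorithm finds the largest assortment that guarantees any attainable revenue distribution. These results lead to a $(1-\varepsilon)$-approximation algorithm whose running time is $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$ times a fixed polynomial. Under the Exponential Time Hypothesis, the power of $1/\varepsilon$ in the exponent cannot be lowered. Deciding whether some assortment is guaranteed to beat the best past assortment is strongly NP-complete, and a history made of two nested sequences admits no approximation scheme unless P = NP.

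*"Perfect is the enemy of good" – Proverb*

## 1. Introduction

A ranking-based choice model describes a market by a probability distribution over preference orders. Every random utility model has this form, but the generality has two costs. First, the sales of a few past assortments leave the distribution far from identified. Second, even when the distribution is known, the optimal expected revenue from $n$ products is NP-hard to approximate within a factor $n^{1-\varepsilon}$ (Aouad et al. 2018).

Robust optimization was proposed as a response to the first difficulty. This paper shows that, for a common kind of sales history, it also removes most of the second.

### 1.1. Robust Optimization with Nested Past Assortments

Farias, Jagabathula, and Shah (2013) evaluate an assortment $S$ by its smallest expected revenue $\mathscr R^\lambda(S)$ over the set $\mathcal U$ of models that agree with the data. The firm then faces the problem

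$$\max_{S\in\mathcal S}\ \min_{\lambda\in\mathcal U}\ \mathscr R^\lambda(S).\tag{RO}$$

Sturt (2025) showed that (RO) can certify a strict improvement over every past assortment, and solved it in polynomial time for any fixed number $M$ of past assortments. For large $M$, he studied *nested* histories $S_1\subset\cdots\subset S_M$, which arise when products are launched or sell out over time (see also Jagabathula and Rusmevichientong 2019). For these he obtained a compact linear program for the inner problem and a compact mixed-integer program for (RO). To our knowledge, neither a hardness result nor an approximation scheme has been established for the nested case.

### 1.2. Main Questions

Problem (RO) guarantees only the mean of what a customer pays. A firm may also want, say, 70% of its customers to buy something and 20% to spend at least \$100. Our starting point is the following question.

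**Question 1.** *Which distributions of revenue can be guaranteed by nested sales data, and can an assortment with a prescribed guarantee be found efficiently?*

Its answer provides the tools for two questions about (RO) itself.

**Question 2.** *How well can (RO) be approximated in polynomial time when the number of nested past assortments is unrestricted?*

**Question 3.** *Can a firm decide efficiently whether its data certify an improvement in expected revenue over its best past assortment?*

### 1.3. Contributions

We answer the three questions for the case in which the models in $\mathcal U$ fit the data exactly.

First, we show that one consistent model minimizes all tail probabilities of an assortment's revenue at once (Theorem 1). Given $K$ targets for these probabilities, $O(K+M)$ maximum-flow computations either prove the targets unattainable or find the unique largest assortment that meets them (Theorem 2).

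Second, we give an efficient polynomial-time approximation scheme for (RO) (Theorem 3). This is our main result. It places no restriction on the number of past assortments, the range of prices, or the number of customer types.

Third, we establish the limits of this result. The problem in Question 3 is strongly NP-complete, and the exponent of our scheme is essentially optimal (Theorem 4). No scheme exists for the union of two nested histories unless P = NP (Theorem 5).

Apart from Sturt (2025), the closest work concerns max-buying pricing under a price ladder. That problem has an approximation scheme (Aggarwal et al. 2004) and is strongly NP-hard (Briest and Krysta 2007). From Aggarwal et al. we borrow geometric rounding and dynamic programming over a window of price levels. Their customers are known, whereas ours are assembled by an adversary from aggregate sales, and the degree of their polynomial grows with $1/\varepsilon$. We also use the lexicographic flows of Megiddo (1974) and a flow version of the Frobenius rank inequality. Network flows were used to represent random utility models by Fiorini (2004) and, in the nested case, by Sturt (2025).

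We define the model in §2 and study its worst case in §3. The three questions are answered in §§4–6, and §7 concludes. Proofs are in Appendices A–D.

*Notation and Terminology.* All data are rational, and $|I|$ is the length of their binary encoding. We use the Exponential Time Hypothesis (ETH) through its consequence that 3-SAT with $s$ clauses cannot be solved in time $2^{o(s)}$ (Impagliazzo et al. 2001).

## 2. Problem Setting

The products are $\mathcal N_0=\{0,1,\dots,n\}$, where $0$ stands for no purchase. Their revenues are $0=r_0<r_1<\cdots<r_n$. The assortments are $\mathcal S=\{S\subseteq\mathcal N_0:0\in S\}$. A ranking $\sigma$ is a strict order on $\mathcal N_0$. A customer with this ranking chooses her favorite element $c_\sigma(S)$ of $S$ and pays $\pi_\sigma(S)=r_{c_\sigma(S)}$.

The firm has offered $S_1,\dots,S_M\in\mathcal S$ and has observed the fraction $v_{m,i}$ of customers who chose $i$ from $S_m$. The set of consistent distributions over rankings is

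$$\mathcal U=\{\lambda:\ \Pr\nolimits_{\sigma\sim\lambda}(c_\sigma(S_m)=i)=v_{m,i}\ \text{ for all } m\text{ and } i\in S_m\},$$

which we assume is nonempty. This is the case of radius $\eta=0$ in Sturt (2025); Remark 1 treats $\eta>0$. With $\mathscr R^\lambda(S)=\mathbb E_\lambda[\pi_\sigma(S)]$, define

$$W(S)=\min_{\lambda\in\mathcal U}\mathscr R^\lambda(S),\qquad Q_S(t)=\min_{\lambda\in\mathcal U}\Pr\nolimits_\lambda(\pi_\sigma(S)\ge t),\qquad \mathrm{OPT}=\max_{S\in\mathcal S}W(S).$$

Except in Theorem 5, we make the following assumption.

**Assumption 1.** $S_1\subset\cdots\subset S_M=\mathcal N_0$.

The equality is harmless for (RO), since products that were never offered can be discarded (Sturt 2025, §5). We set $S_0=\{0\}$ and $v_{0,0}=1$, and we call the indices $0,\dots,M$ *periods*.

## 3. Characterization of Worst-Case Choice Models

A *trajectory* is a sequence $(i_0,\dots,i_M)$ with $i_0=0$ and $i_m\in\{i_{m-1}\}\cup(S_m\setminus S_{m-1})$. Every trajectory satisfies

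$$m'\le m\ \text{ and }\ i_m\in S_{m'}\quad\Longrightarrow\quad i_{m'}=i_m.\tag{1}$$

Each ranking has the trajectory $i_m=c_\sigma(S_m)$. Conversely, by (1), a given trajectory is realized by any ranking that begins $i_M,i_{M-1},\dots,i_0$, with repetitions omitted. The next lemma is a closed form of a recursion in Sturt (2025, §5.3).

**Lemma 1.** *Fix $S\in\mathcal S$ and a trajectory, and let $m$ be the last period with $i_m\in S$. The minimum of $\pi_\sigma(S)$ over rankings with this trajectory is*

$$\rho_S(m,i_m):=\min\{r_j:\ j\in\{i_m\}\cup(S\setminus S_m)\}.$$

We represent the data by an acyclic network. Its vertices are the *states* $(m,i)$ with $0\le m\le M$ and $i\in S_m$, hubs $H_1,\dots,H_M$, and a sink. The source is $(0,0)$. The arcs and their values $f$ are as follows.

| Arc | Range | Value $f$ |
|---|---|---|
| $(m-1,i)\to(m,i)$ | $i\in S_{m-1}$ | $v_{m,i}$ |
| $(m-1,i)\to H_m$ | $i\in S_{m-1}$ | $v_{m-1,i}-v_{m,i}$ |
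| $H_m\to(m,j)$ | $j\in S_m\setminus S_{m-1}$ | $v_{m,j}$ |
| $(M,i)\to$ sink | $i\in S_M$ | $v_{M,i}$ |

Source–sink paths correspond one-to-one to trajectories. Call a distribution over paths a *decomposition* if it uses each arc $e$ with probability $f_e$. By (1), a model belongs to $\mathcal U$ if and only if its distribution of trajectories is a decomposition. In particular, $f$ is a nonnegative flow of value one.

For a set $T$ of states, let $h(T)$ be the smallest probability, over all decompositions, that the path meets $T$. The function $h$ is nondecreasing under inclusion. Let $\phi(T)$ be the maximum flow value under capacities $f$ after the arcs leaving $T$ are deleted.

**Lemma 2.** $h(T)=1-\phi(T)$.

The definition of $Q_S(t)$ lets the adversary use a different model for each $t$. Our first theorem shows that this freedom is not needed.

**Theorem 1.** *For every $S\in\mathcal S$ there is a model $\lambda^S\in\mathcal U$ with $\Pr_{\lambda^S}(\pi_\sigma(S)\ge t)=Q_S(t)$ for all $t$. Consequently,*

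$$W(S)=\int_0^\infty Q_S(t)\,dt.$$

*Both $Q_S$ and $W(S)$ can be computed in polynomial time by maximum flows.*

## 4. Answer to Question 1

Fix price levels $0<p_1<\cdots<p_K$. A *deadline vector* is a sequence of periods $0\le a_1\le\cdots\le a_K\le a_{K+1}:=M$. It defines the assortment

$$S(a)=\{i\in\mathcal N_0:\ i\in S_{a_k}\text{ for every }k\le K\text{ with }r_i<p_k\}.$$

Thus a product cheaper than $p_k$ is offered only if it was introduced by period $a_k$. Such assortments belong to the collection that Sturt (2025, Theorem 1) proved to contain an optimum of (RO). Define

$$R_k[x,y]=\{(m,i):\ x\le m\le y,\ r_i\ge p_k\},\qquad T_k(a)=\bigcup_{l=k}^{K}R_l[a_l,a_{l+1}],$$

with $T_{K+1}(a)=\emptyset$. The set $T_k(a)$ depends only on $a_k,\dots,a_K$. For an arbitrary $S\in\mathcal S$, let $a^S_k$ be the first period $m$ with $\{i\in S:r_i<p_k\}\subseteq S_m$. Then $a^S$ is a deadline vector and $S\subseteq S(a^S)$.

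**Lemma 3.** *For all deadline vectors $a,b$, all $S\in\mathcal S$, and all $k\le K$:*

*(a) $Q_{S(a)}(p_k)\ge h(T_k(a))$.*

*(b) $Q_S(p_k)\le h(T_k(a^S))$.*

*(c) If $a_l\le b_l$ for all $l>k$, then $T_k(a)\subseteq R_k[a_k,b_{k+1}]\cup T_{k+1}(b)$.*

Part (c) says that postponing the deadlines of high price levels can only help the guarantees at lower levels. The firm should therefore work from the highest level down, choosing each deadline as late as its own target allows.

**Theorem 2.** *Given targets $q_1,\dots,q_K$, one can decide with $O(K+M)$ maximum-flow computations whether some $S\in\mathcal S$ satisfies $Q_S(p_k)\ge q_k$ for all $k$. If so, the algorithm returns such an assortment, and it contains all the others. The same holds if any prescribed subset of the inequalities is made strict.*

**Corollary 1.** *For each past assortment $S_m$, one can decide in polynomial time whether there is an assortment whose revenue strictly first-order stochastically dominates that of $S_m$ under every $\lambda\in\mathcal U$.*

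## 5. Answer to Question 2

Our main result is the following.

**Theorem 3.** *For every $\varepsilon\in(0,1/2]$, an assortment $S$ with $W(S)\ge(1-\varepsilon)\mathrm{OPT}$ can be computed in time $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}\,|I|^{O(1)}$.*

### 5.1. Overview of Proof of Theorem 3

Let $\delta=1/\lceil4/\varepsilon\rceil$. We use the levels $p_k=r_1(1+\delta)^{k-1}$, with $K$ the largest index such that $p_K\le r_n$. Put $p_0=0$, $w_k=p_k-p_{k-1}$, and

$$F(a)=\sum_{k=1}^K w_k\,h(T_k(a)).$$

The first step replaces (RO) by the maximization of $F$.

**Lemma 4.** *For all $a$ and $S$, we have $W(S(a))\ge F(a)$ and $W(S)\le(1+\delta)F(a^S)$.*

The difficulty is that $h$ need not be submodular. Suppose that half of the customers pass through a state $u$, that everyone then passes through one common state, and that they finally split equally between $u'$ and $u''$. Then $h(\{u\})=h(\{u,u'\})=h(\{u,u''\})=1/2$, whereas $h(\{u,u',u''\})=1$. The submodular inequality does hold when the shared set lies between the other two in time.

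**Lemma 5.** *Let $A,B,C$ be sets of states other than the source. Suppose that each state of $A$ has an earlier period than each state of $B\cup C$, and each state of $B$ has an earlier period than each state of $C$. Then*

$$h(A\cup B\cup C)-h(B\cup C)\ \le\ h(A\cup B)-h(B).$$

*In particular, taking $B=\emptyset$ gives $h(A\cup C)\le h(A)+h(C)$.*

In terms of $\phi$, this is a capacitated analogue of the Frobenius rank inequality, which is known for bimatroids (Kung 1978; see Murota 2000). We give a direct proof.

Lemma 5 bounds the loss from postponing $a_k$ using only the next deadline $a_{k+1}$. The second step uses this to draw up a short list of candidates for each deadline. Let

$$V=\max_k\ p_k\,h(R_k[0,M]).$$

Applying Lemma 3(a) with $a_1=\cdots=a_k=0$ and $a_{k+1}=M$ shows that $V\le\mathrm{OPT}$. If $V=0$, then $F\equiv0$ and $\mathrm{OPT}=0$, so we assume $V>0$. Set $\theta_k=\delta V/(Kp_k)$.

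Given $k$ and $y$, the *grade* of a period $x\le y$ is the smallest integer $j\ge0$ with $h(R_k[x,y])\le\theta_k(1+\delta)^j$. Let $\mathcal C_k(y)$ contain the latest period of each grade that occurs. Since $h(R_k[x,y])\le\theta_kK/\delta$,

$$|\mathcal C_k(y)|\le J:=2+\log_{1+\delta}(K/\delta).$$

Call a deadline vector $b$ *canonical* if $b_k\in\mathcal C_k(b_{k+1})$ for all $k\le K$.

**Lemma 6.** *For every $a$ there is a canonical $b$ with $F(a)\le(1+\delta)F(b)+\delta V$.*

The third step removes interactions between distant price levels. Let $L$ be the smallest integer with $(1+\delta)^{L-1}\ge\delta^{-2}$, so that $L=O(\delta^{-1}\log(1/\delta))$. Define

$$T'_k(a)=\bigcup_{l=k}^{\min\{k+L-1,K\}}R_l[a_l,a_{l+1}],\qquad F'(a)=\sum_{k=1}^K w_k\,h(T'_k(a)).$$

**Lemma 7.** $(1-\delta)F(a)\le F'(a)\le F(a)$.

The algorithm maximizes $F'$ over canonical vectors by dynamic programming and returns the corresponding assortment.

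**Remark 1.** Suppose that $\mathcal U$ is enlarged to all models whose sales are within $\ell_1$-distance $\eta$ of $v$. Lemma 3 and Theorem 2 remain valid if $h$ is also minimized over the admissible sales vectors, which is a linear program.

For (RO), we obtain an additive error. Choose any admissible sales vector $v'$ and apply Theorem 3 to it. Passing to another admissible vector changes the capacities by at most $6\eta$ in total, because each entry affects at most three arcs. By the proof of Theorem 1, $1-Q_S(t)$ is a maximum-flow value, so it changes by at most $6\eta$. The returned assortment therefore guarantees $(1-\varepsilon)\mathrm{OPT}-6r_n\eta$ in the enlarged problem.

## 6. Answer to Question 3

Sturt (2025, §4) singles out two nested histories, the *revenue-ordered* assortments $\{0,m,\dots,n\}$ and the *reverse revenue-ordered* assortments $\{0,1,\dots,m-1,n\}$, where $m=1,\dots,n$. For the first, he proved that the best past assortment is optimal. We show that the second is hard.

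**Theorem 4.** *Restrict attention to reverse revenue-ordered histories with $r_n\le2r_1$.*

*(a) Deciding whether $\mathrm{OPT}>\max_m\sum_i r_iv_{m,i}$ is strongly NP-complete.*

*(b) Under ETH, there is no $\alpha<1$ for which (RO) has a $(1-\varepsilon)$-approximation scheme with running time $2^{O(\varepsilon^{-\alpha})}|I|^{O(1)}$.*

Thus an improvement in the whole distribution of revenue is easy to detect (Corollary 1), while an improvement in its mean is not. Our last result shows that Theorem 3 does not extend from one nested history to two.

**Theorem 5.** *There is a constant $\varepsilon_0>0$ such that finding $S$ with $W(S)\ge(1-\varepsilon_0)\mathrm{OPT}$ is NP-hard when the history consists of the revenue-ordered and the reverse revenue-ordered assortments together, even if $r_n\le2r_1$.*

This history arises when a firm starts with its most expensive product, launches the others in increasing order of price, and then retires them in the same order.

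## 7. Conclusion and Future Research

With nested past assortments and an exact fit, the robust problem cannot be solved exactly in polynomial time unless P = NP. It can, however, be approximated to any fixed accuracy, unlike the problem with a known ranking-based model.

Three questions remain open. The first is whether a purely multiplicative scheme exists when $\eta>0$. The second is whether two nested histories admit a constant-factor approximation for arbitrary prices. The third is whether the factor $\log^2(1/\varepsilon)$ in Theorem 3 can be removed.

## Appendix A. Proofs of Technical Results from §3

### A.1. Proof of Lemma 1

Take a ranking with the given trajectory. Its favorite element of $S_m$ is $i_m$, which lies in $S$. Its choice from $S$ is therefore either $i_m$ or a product outside $S_m$. This proves the lower bound.

A ranking that begins $i_M,\dots,i_0$ chooses $i_m$ from $S$. For $j\in S\setminus S_m$, consider a ranking that begins $i_M,\dots,i_{m+1},j,i_m,\dots,i_0$. It has the same trajectory, because $j$ is unavailable up to period $m$ and is ranked below $i_{m'}$ for every $m'>m$. It chooses $j$ from $S$, because $i_{m+1},\dots,i_M\notin S$. ∎

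### A.2. Proof of Lemma 2

In any decomposition, the paths that avoid $T$ form a feasible flow for $\phi(T)$. Hence $h(T)\ge1-\phi(T)$.

Conversely, let $g$ attain $\phi(T)$. Both $g$ and $f-g$ are nonnegative flows in an acyclic network. Decomposing each into paths gives a decomposition of $f$ that avoids $T$ with probability at least $\phi(T)$. ∎

### A.3. Proof of Theorem 1

Call a state $(m,i)$ *marked* if $i\in S$. The source is marked. List the marked states as $u_1,u_2,\dots$ in nondecreasing order of $\rho_S$. Delete all arcs that enter marked states. Let $\Phi_j$ be the maximum flow from $\{u_1,\dots,u_j\}$ to the sink in the remaining network, under capacities $f$, and let $\Phi_0=0$.

Fix $t$, and let $j$ be the number of marked states with $\rho_S<t$. Take any $\lambda\in\mathcal U$. By Lemma 1, a customer who pays less than $t$ has her last marked state among $u_1,\dots,u_j$. The portions of these customers' paths from the last marked state onward form a feasible flow for $\Phi_j$. Therefore

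$$\Pr\nolimits_\lambda(\pi_\sigma(S)<t)\le\Phi_j.\tag{2}$$

We now construct one model that attains (2) for all $t$. Attach a super-source to $u_1,u_2,\dots$ in turn by arcs of infinite capacity, and augment to a maximum flow after each attachment. An augmenting path never reduces the flow on an arc leaving the super-source. The final flow $g$ thus sends at least $\Phi_j$ out of $\{u_1,\dots,u_j\}$ for every $j$ (Megiddo 1974).

Return to the original network, with $g=0$ on the deleted arcs. Split each unmarked vertex other than the sink into a red copy and a blue copy. Replace each arc $e$ by a red arc carrying $g_e$ and a blue arc carrying $f_e-g_e$, each attached to the copies of its own color. Flow is conserved at the copies because both $f$ and $g$ are conserved at unmarked vertices. It is conserved at marked states other than the source because $f$ is.

Decompose this unit flow into paths and forget the colors. The result is a decomposition of $f$. No red flow enters a marked state, so a path that leaves a marked state on a red arc meets no further marked state. Hence, for every $j$, the last marked state lies in $\{u_1,\dots,u_j\}$ with probability at least $\Phi_j$.

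Assign to each path a ranking that attains the minimum in Lemma 1. The resulting model $\lambda^S\in\mathcal U$ attains (2) for all $t$. It follows that $Q_S(t)=1-\Phi_j$. Integrating the tail probabilities gives the formula for $W(S)$. ∎

## Appendix B. Proofs of Technical Results from §4

### B.1. Proof of Lemma 3

(a) Suppose that the trajectory of $\sigma$ contains a state $(m,i)\in R_l[a_l,a_{l+1}]$ with $l\ge k$. If $r_i<p_{k'}$, then $k'\ge l+1$, and so $i\in S_m\subseteq S_{a_{k'}}$. Thus $i\in S(a)$.

The choice of $\sigma$ from $S(a)$ is then either $i$ or a product of $S(a)$ outside $S_m\supseteq S_{a_k}$. In both cases its revenue is at least $p_k$. Every consistent model meets $T_k(a)$ with probability at least $h(T_k(a))$, which proves (a).

(b) Write $a=a^S$. Take a decomposition that attains $h(T_k(a))$, and assign to each path a ranking that attains the minimum in Lemma 1. It suffices to show that a path whose customer pays at least $p_k$ meets $T_k(a)$.

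Let $m$ be the last period with $i_m\in S$. The inequality $\rho_S(m,i_m)\ge p_k$ gives $r_{i_m}\ge p_k$ and $m\ge a_k$. Let $l\ge k$ be the largest index with $r_{i_m}\ge p_l$. Then $i_m\in S_{a_{l+1}}$, by the definition of $a^S$ if $l<K$, and because $a_{K+1}=M$ if $l=K$.

Put $m'=\min\{m,a_{l+1}\}$. By (1), $i_{m'}=i_m$. Since $a_k\le m'\le a_{l+1}$, some $l'\in\{k,\dots,l\}$ has $a_{l'}\le m'\le a_{l'+1}$. The state $(m',i_m)$ lies on the path and in $R_{l'}[a_{l'},a_{l'+1}]$.

(c) Let $(m,i)\in R_l[a_l,a_{l+1}]$ with $l\ge k$. Let $l'\ge k$ be the smallest index with $m\le b_{l'+1}$. Then $l'\le l$, so $r_i\ge p_{l'}$. If $l'=k$, the state lies in $R_k[a_k,b_{k+1}]$. Otherwise $m>b_{l'}$, and the state lies in $R_{l'}[b_{l'},b_{l'+1}]\subseteq T_{k+1}(b)$. ∎

### B.2. Proof of Theorem 2

Set $b_{K+1}=M$. For $k=K,\dots,1$, let $b_k$ be the latest period $x\le b_{k+1}$ with

$$h\big(R_k[x,b_{k+1}]\cup T_{k+1}(b)\big)\ge q_k.\tag{3}$$

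Report infeasibility if no such period exists. Scanning $x$ downward takes $O(K+M)$ evaluations of $h$ in total. If the algorithm finishes, then $S(b)$ meets all targets by Lemma 3(a).

Suppose that $S$ meets all targets. We show by downward induction that $b_k$ exists and $b_k\ge a^S_k$. Assume $b_l\ge a^S_l$ for all $l>k$. Then $a^S_k\le b_{k+1}$, and parts (c) and (b) of Lemma 3 give

$$h\big(R_k[a^S_k,b_{k+1}]\cup T_{k+1}(b)\big)\ge h(T_k(a^S))\ge Q_S(p_k)\ge q_k.$$

So $x=a^S_k$ satisfies (3), which completes the induction. Hence the algorithm finishes, and $S\subseteq S(a^S)\subseteq S(b)$. For a strict target, use a strict inequality in (3). ∎

### B.3. Proof of Corollary 1

Take $p_k=r_k$ and $q_k=\sum_{i\in S_m:\,i\ge k}v_{m,i}$ for $k=1,\dots,n$. By Theorem 1, strict dominance holds under every consistent model if and only if it holds under $\lambda^S$. This means that $Q_S(p_k)\ge q_k$ for all $k$, with strict inequality for some $k$. Apply Theorem 2 once for each choice of that index. ∎

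## Appendix C. Proofs of Technical Results from §5

### C.1. Proof of Lemma 4

Every $r\in\{r_0,\dots,r_n\}$ satisfies

$$\sum_k w_k\mathbb I\{r\ge p_k\}\ \le\ r\ \le\ (1+\delta)\sum_k w_k\mathbb I\{r\ge p_k\}.$$

Taking expectations under the model $\lambda^S$ of Theorem 1 gives, for every $S$,

$$\sum_k w_kQ_S(p_k)\le W(S)\le(1+\delta)\sum_k w_kQ_S(p_k).$$

Now apply parts (a) and (b) of Lemma 3. ∎

### C.2. Proof of Lemma 5

A *cut* is a vertex set $Z$ that contains the source but not the sink, and $\bar Z$ is its complement. Write $f(X,X')$ for the total value of the arcs from $X$ to $X'$, and let

$$\operatorname{cut}_T(Z)=f(Z\setminus T,\bar Z).$$

This is the cut function of the network that defines $\phi(T)$. It is submodular in $Z$, and its minimum over cuts is $\phi(T)$.

Order the vertices by period, with $H_m$ between periods $m-1$ and $m$ and the sink last. This order is topological. By hypothesis, it has initial segments $D\subseteq D'$ that are cuts and satisfy

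$$A\subseteq D,\qquad B\subseteq D'\setminus D,\qquad C\cap D'=\emptyset.$$

Since $f$ is a unit flow, every cut has $f(Z,\bar Z)\ge1$, with equality for $D$ and $D'$.

We first show that $\operatorname{cut}_B$ has a minimizer between $D$ and $D'$. For any cut $Y$,

$$\operatorname{cut}_B(Y\cap D)\ge1=\operatorname{cut}_B(D),$$

$$\operatorname{cut}_B(Y\cup D')\ge1-f(B,\overline{Y\cup D'})\ge1-f(B,\overline{D'})=\operatorname{cut}_B(D').$$

By submodularity, replacing $Y$ by $Y\cup D$ or by $Y\cap D'$ does not increase $\operatorname{cut}_B$. We may therefore fix a minimizer $Y$ with $D\subseteq Y\subseteq D'$. In particular, $A\subseteq Y$ and $C\cap Y=\emptyset$.

Let $T=A\cup B\cup C$, and let $Z$ minimize $\operatorname{cut}_T$. Then

$$\begin{aligned}
\operatorname{cut}_T(Y)&=\phi(B)-f(A,\bar Y),\\
\operatorname{cut}_T(Y\cap Z)&=\operatorname{cut}_{A\cup B}(Y\cap Z)\ge\phi(A\cup B),\\
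\operatorname{cut}_T(Y\cup Z)&=\operatorname{cut}_{B\cup C}(Y\cup Z)-f(A,\overline{Y\cup Z})\ge\phi(B\cup C)-f(A,\bar Y).
\end{aligned}$$

Submodularity of $\operatorname{cut}_T$ yields $\phi(T)+\phi(B)\ge\phi(A\cup B)+\phi(B\cup C)$. The result follows from Lemma 2. ∎

### C.3. Proof of Lemma 6

We construct $b$ from the top level down, maintaining $b_l\ge a_l$. Given $y=b_{k+1}\ge a_k$, let $b_k\in\mathcal C_k(y)$ be the latest period with the same grade as $a_k$. Then $b_k\ge a_k$. Put

$$A=R_k[a_k,b_k-1],\qquad B=R_k[b_k,y],\qquad C=T_{k+1}(b)\setminus B.$$

If the common grade is zero, then $h(A\cup B)\le\theta_k$. Otherwise $h(A\cup B)\le(1+\delta)h(B)$. In both cases,

$$h(A\cup B)-h(B)\le\delta h(B)+\theta_k.$$

Every state of $T_{k+1}(b)$ in period $y$ belongs to $B$. Hence $C$ lies in periods after $y$, and Lemma 5 applies. Using Lemma 3(c) and the identity $B\cup C=T_k(b)$, we obtain

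$$h(T_k(a))\le h(A\cup B\cup C)\le h(T_k(b))+\delta h(B)+\theta_k\le(1+\delta)h(T_k(b))+\theta_k.$$

Multiply by $w_k$ and sum over $k$. Since $w_k\le p_k$, we have $\sum_k w_k\theta_k\le\delta V$. ∎

### C.4. Proof of Lemma 7

The upper bound follows from $T'_k(a)\subseteq T_k(a)$, and these sets are equal when $k>K-L$.

Let $k\le K-L$. The set $T'_k(a)$ lies in periods up to $a_{k+L}$ and contains all states of $T_{k+L}(a)$ in that period. Thus $T_k(a)\setminus T'_k(a)$ is a subset of $T_{k+L}(a)$ that lies in later periods. Lemma 5 gives

$$h(T_k(a))\le h(T'_k(a))+h(T_{k+L}(a)).$$

Moreover, $w_k\le p_k\le\delta^2p_{k+L-1}=\delta w_{k+L}$. Summing over $k$ yields $F(a)\le F'(a)+\delta F(a)$. ∎

### C.5. Proof of Theorem 3

Let $\hat b$ maximize $F'$ over canonical vectors. Let $S^*$ be optimal for (RO), and let $b$ be the vector that Lemma 6 provides for $a^{S^*}$. By Lemmas 4, 6, and 7 and the bound $V\le\mathrm{OPT}$,

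$$W(S(\hat b))\ge F'(\hat b)\ge F'(b)\ge(1-\delta)F(b)\ge\frac{1-\delta}{1+\delta}\Big(\frac1{1+\delta}-\delta\Big)\mathrm{OPT}\ge(1-4\delta)\mathrm{OPT}.$$

This is at least $(1-\varepsilon)\mathrm{OPT}$.

It remains to compute $\hat b$. Finding $V$ and all sets $\mathcal C_k(y)$ takes $O(KM^2)$ maximum flows. The $k$th term of $F'$ depends only on the window $(b_k,\dots,b_{k'})$, where $k'=\min\{k+L,K+1\}$. Call a window *admissible* if $b_l\in\mathcal C_l(b_{l+1})$ for $k\le l<k'$, and if $b_{K+1}=M$ whenever this entry is present.

Each $k$ has at most $(M+1)J^L$ admissible windows. Each admissible window for $k+1$ agrees on its overlap with at most $J$ admissible windows for $k$. Canonical vectors correspond exactly to sequences of admissible windows that agree on their overlaps. Hence $\hat b$ is found by a longest-path computation that uses $O(KMJ^{L+1})$ maximum flows and arithmetic operations.

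Put $\xi=\ln(K/\delta)\ge1$, so that $J=O(\xi/\delta)$. Since $\xi^{L+1}\le(L+1)!\,e^{\xi}$,

$$J^{L+1}\le O(1/\delta)^{L+1}\,(L+1)!\,\frac K\delta=2^{O(\delta^{-1}\log^2(1/\delta))}K.$$

Finally, $K=O(1+\delta^{-1}\log(r_n/r_1))$, and all numbers have length polynomial in $|I|$ and $1/\delta$. The stated running time follows. ∎

## Appendix D. Proofs of Technical Results from §6

### D.1. Assumptions and Notation

Let $\tau(G)$ be the vertex cover number of a graph $G$. We use the following standard result. It is obtained by composing the quasi-linear PCP theorem of Dinur (2007) with the linear-size reductions of Papadimitriou and Yannakakis (1991).

**Fact.** *There are constants $\gamma\in(0,1)$, $\Delta$, and $c$, and a polynomial-time algorithm with the following property. It maps a 3-CNF formula with $s$ clauses to an integer $\kappa$ and a graph $G$ with $N=O(s\log^c s)$ vertices and maximum degree at most $\Delta$. If the formula is satisfiable, then $\tau(G)\le\kappa-\gamma N$. Otherwise $\tau(G)\ge\kappa+\gamma N$.*

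We may assume $0\le\kappa\le(1-\gamma)N$, since otherwise the answer is known. Let the vertices be $1,\dots,N$ and the edge set be $E$. For a vertex set $U$, let $\ell(U)$ be $|U|$ plus the number of edges with no endpoint in $U$. Adding one endpoint of each such edge to $U$ shows that $\ell(U)\ge\tau(G)$.

For each vertex $u$, *block* $u$ consists of a product $z_u$, then a product $x_{u,e}$ for each edge $e$ at $u$, then a product $y_u$. Products are indexed in this order, block by block, and a final product $n$ follows the blocks.

The data are generated by a *reference model* made of weighted customer classes. Each class has a list of products, which it ranks in the listed order, followed by $0$. Throughout this appendix, expected revenues are multiplied by the total weight $\Omega$. We first allow ties among revenues and break them at the end.

We use one observation about nested histories. Suppose that at most one element of $\mathcal N_0$ loses demand in each period. Then every vertex of the network other than the sink has at most one incoming arc of positive value. Hence, under every consistent model, *a customer's choice from $\mathcal N_0$ almost surely determines her trajectory*, and the distribution of trajectories is that of the reference model.

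### D.2. Proof of Theorem 4

The decision problem is in NP because $W(S)$ can be computed in polynomial time.

*Construction.* Place one more product $d$ before all blocks. Set

$$P=\lceil2(\Delta+2)/\gamma\rceil\,N,\qquad \omega=N(N+1)+|E|-\kappa.$$

Then $P\ge2N$ and $0<\omega\le2N^2$. The revenues are

$$r_d=P,\qquad r_{z_u}=r_{x_{u,e}}=P+u-1,\qquad r_{y_u}=P+u,\qquad r_n=2P.$$

The history is $S_m=\{0,1,\dots,m-1,n\}$ for $m=1,\dots,n$. The classes are as follows.

| Class | Weight | List | Successive choices |
|---|---|---|---|
| $D$ | $\omega$ | all products, by increasing index | $0,\ n,\ d$ |
| $Z_u$ | $P$ | $z_u$ and all later products, by increasing index | $0,\ n,\ z_u$ |
| $Y_u$ | $P$ | $y_u$ | $0,\ y_u$ |
| $X_e$, for $e=\{u,u'\}$ with $u<u'$ | $1$ | $x_{u',e},\ x_{u,e}$ | $0,\ x_{u,e},\ x_{u',e}$ |

The observation of §D.1 applies, so every consistent model has these trajectories with these weights. The past assortment $S_1=\{0,n\}$ earns $\Theta:=2P(NP+\omega)$. By the choice of $\omega$,

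$$\Theta+P\kappa=\omega P+2P\sum_{u=1}^N(P+u)+P|E|.\tag{4}$$

**Claim 1.** *If $U$ is a vertex cover, then $\mathrm{OPT}\ge\Theta+P(\kappa-|U|)$.*

*Proof.* Offer $0$, $d$, $n$, every $y_u$, and every $x_{u,e}$ with $u\in U$. Apply Lemma 1 to each trajectory.

- The trajectory of $D$ pays $P$, and that of $Y_u$ pays $P+u$.
- The trajectory of $Z_u$ pays at least the lowest revenue offered from block $u$ onward, which is at least $P+u-\mathbb I\{u\in U\}$.
- The trajectory of $X_e$ visits an offered product other than $0$, so it pays at least $P$.

Sum these payments with their weights and use (4). ∎

**Claim 2.** *Let $S\not\subseteq\{0,n\}$. Let $U$ be the set of vertices $u$ for which the intersection of $S$ with block $u$ differs from $\{y_u\}$. Then*

$$W(S)\le\Theta+P(\kappa-\ell(U))+\gamma PN/2.$$

*Proof.* It suffices to bound the revenue under the reference model. One $Z_u$ customer and one $Y_u$ customer together pay at most

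$$2(P+u)-\mathbb I\{u\in U\}.\tag{5}$$

Indeed, they pay exactly this amount if $y_u\in S$, and at most $2P$ otherwise.

Let the first product of $S\setminus\{0\}$ have revenue $P+t$, where $0\le t\le N$. A $D$ customer pays $P+t$. For each vertex $u<t$, the assortment has no product in block $u$ or before it. The pair for $u$ then pays $P+t\le P+N$, which is at least $P-N$ below (5).

There are $\max\{t-1,0\}$ such vertices, and $P(P-N)\ge2N^2\ge\omega$. These shortfalls therefore absorb all but at most $\omega(P+1)$ of the total payment $\omega(P+t)$ of class $D$.

An $X_e$ customer pays at most $P+N$, and she pays nothing if $e$ has no endpoint in $U$. The total revenue is thus at most

$$\omega(P+1)+2P\sum_u(P+u)+P|E|-P\ell(U)+N|E|.$$

Now use (4) and the bound $\omega+N|E|\le(\Delta+2)N^2\le\gamma PN/2$. ∎

For a past assortment $S_m$ with $m\ge2$, the set $U$ of Claim 2 contains every vertex. Hence $S_m$ earns at most $\Theta-\gamma PN/2$, and the best past assortment is $S_1$. If the formula is unsatisfiable, the same upper bound holds for every $S\not\subseteq\{0,n\}$, so $\mathrm{OPT}=\Theta$. If it is satisfiable, Claim 1 gives $\mathrm{OPT}\ge\Theta+\gamma PN$.

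To break ties, add $j/(n\Omega)$ to the revenue of each product $j<n$. The revenues become strictly increasing, and $r_n\le2r_1$ still holds. The revenue of $S_1$ is unchanged, and all other expected revenues rise by less than $1<\gamma PN/2$. Both conclusions therefore persist. All numbers are ratios of polynomially bounded integers, which proves (a).

For (b), note that $\Theta\le4NP^2$. In the satisfiable case we thus have $\mathrm{OPT}\ge(1+\gamma/(4P))\Theta$. Take $\varepsilon=\gamma/(9P)$, so that $1/\varepsilon=O(N)$. A $(1-\varepsilon)$-approximate assortment has $W(S)>\Theta$ if and only if the formula is satisfiable. A scheme as in (b) would decide 3-SAT in time $2^{O(N^\alpha)}s^{O(1)}=2^{o(s)}$, contrary to ETH. ∎

### D.3. Proof of Theorem 5

Give revenue $1$ to all block products and revenue $2$ to product $n$. All classes have weight one. The classes $X_e$ are as in §D.2. For each vertex $u$, a class $Z'_u$ lists $z_u$, then $y_u$, then the rest of block $u$, and then $n$.

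Both nested histories run from $\{0,n\}$ to $\mathcal N_0$. The successive choices along them are as follows, where $e=\{u,u'\}$ and $u<u'$.

| Class | Reverse revenue-ordered | Revenue-ordered |
|---|---|---|
| $Z'_u$ | $0,\ n,\ z_u$ | $0,\ n,\ y_u,\ z_u$ |
| $X_e$ | $0,\ x_{u,e},\ x_{u',e}$ | $0,\ x_{u',e}$ |

The observation of §D.1 applies to each history. Under every consistent model, a customer's choice from $\mathcal N_0$ therefore determines both of her trajectories.

A customer who chooses $z_u$ from $\mathcal N_0$ prefers $n$ to $0$ and to all earlier blocks, by the first history. She prefers $n$ to all later blocks, by the second. A customer who chooses $x_{u',e}$ prefers both $x_{u,e}$ and $x_{u',e}$ to $0$. It follows that offering $0$, $n$, and the blocks of a vertex cover $U$ guarantees revenue $2N-|U|+|E|$.

Conversely, let $U$ be the set of vertices whose blocks meet an assortment $S$. Under the reference model, $Z'_u$ pays only $1$ if $u\in U$, and $X_e$ pays nothing if $e$ has no endpoint in $U$. So $S$ earns at most $2N+|E|-\ell(U)$ under that model. Hence

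$$\mathrm{OPT}=2N+|E|-\tau(G),$$

and no assortment earns more than this under the reference model.

Break ties by adding $\gamma j/(4n\Omega)$ to the revenue of each product $j<n$. This raises every expected revenue by less than $\gamma/4$. Let $\varepsilon_0=\gamma/(2\Delta+4)$, and suppose that $W(S)\ge(1-\varepsilon_0)\mathrm{OPT}$. Since $2N+|E|\le(\Delta+2)N$, the revenue of $S$ under the reference model is within $\gamma N/2$ of $2N+|E|-\tau(G)$. That revenue can be computed in polynomial time, and it distinguishes the two cases of the Fact. ∎
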